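# Order-optimal Worst-case Error Exponents for Unsupervised Linear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the error guarantees for randomly-projected classifiers can be improved by fitting the projection to the unlabelled data. Consider data in $\mathbb R^d$ that are separable with margin $\gamma$, where $\gamma$ is at most a small absolute constant. The data are mapped linearly to $\mathbb R^k$ by a method that knows the input distribution but not the labels. For every $k<d$ we show that the best achievable worst-case error of a linear classifier is $\exp(-\Theta(1+\psi))$, where
$$\psi=\min\{\gamma^2kd/(d-k),\ \gamma\sqrt{kd}\}.$$
Gaussian random projection attains this order of exponent. For $k\le d/2$ the lower bound also holds for arbitrary classifiers on the projected data. Removing a single dimension can cost constant error at margins of order $1/d$, however large $d$ is. For inputs with a density and no margin assumption, removing one dimension turns an advantage $a$ over guessing into $\Theta(a^2)$ in the worst case.

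## 1. Introduction

Random projection ignores the data it compresses. In practice unlabelled examples are usually available, and one might expect to do better by using them, for instance through principal components or by whitening before projecting. We determine how much any such linear method can gain in the worst case.

Guarantees for classification after random projection go back to Arriaga & Vempala (1999) and Balcan et al. (2006). Durrant & Kabán (2013) computed the exact probability that a Gaussian projection flips a predicted label, and bounded the cost of projecting by its average over the sample. For margin $\gamma$ this average is at most $\exp(-k\gamma^2/2)$. Kabán & Durrant (2017) extended the analysis to subgaussian matrices. Two questions remain. First, these bounds do not say whether a projection adapted to the input distribution could have a larger order of exponent, or need no margin at all. Second, Durrant and Kabán remark that the cost of projection disappears as $k\to d$. Their flipping probability does not depend on $d$, so it cannot show when this happens.

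Known lower bounds do not settle these questions. Larsen & Nelson (2017) allow data-dependent maps but require distances to be preserved, and Bangachev et al. (2026) require a margin to be retained. Accurate classification needs neither. Hatami et al. (2023), Chornomaz et al. (2024) and Bindua et al. (2026) bound the dimension of embeddings of large-margin halfspaces, but there one embedding must serve every input distribution.

Closest to our setting are Kamath et al. (2020), who build on Ben-David et al. (2002) and allow nonlinear features that depend on the input distribution. Their bound for coordinate halfspaces on the cube shows that $\Omega(1/\gamma^2)$ features are needed at constant error. It does not give the dependence on the error. Since it holds up to a constant factor in the dimension, it also says nothing about $k$ close to $d$.

We give upper and lower bounds for linear maps whose exponents match up to absolute constants, for all $k<d$ and all margins below an absolute constant. The upper bound is a short calculation with standard tools. The main contribution is the lower bound. Its difficulty is that a margin leaves a gap in the data, and a method that sees the input distribution can see the gap. We therefore construct one distribution with many gaps, arranged so that every linear map closes some of them.

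## 2. Preliminaries

### 2.1. The Compression Problem

Let $\mathcal D$ be a distribution on $\mathbb R^d\setminus\{0\}$. A *target* is a nonzero vector $h$, and it labels $x$ by $\operatorname{sign}(h^Tx)$. It has *margin* $\gamma$ under $\mathcal D$ if $|h^Tx|\ge\gamma\|h\|\|x\|$ almost surely. For a matrix $R\in\mathcal M_{k\times d}$ define
$$\operatorname{err}(h,R)=\inf_{w\in\mathbb R^k,\ \beta\in\mathbb R}\ \Pr_{x\sim\mathcal D}\{\operatorname{sign}(w^TRx+\beta)\ne\operatorname{sign}(h^Tx)\}.$$
No linear classifier trained on the projected data has smaller error, whatever the sample size.

An *unsupervised linear method* chooses $R$, possibly at random, with full knowledge of $\mathcal D$ and none of the labels. Suppose that, for every fixed $R$, the average of $\operatorname{err}(h_j,R)$ over targets $h_1,\dots,h_n$ is at least $\epsilon$. Then every such method has expected error at least $\epsilon$ on some target. We state our lower bounds in this averaged form.

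The *advantage* of a classifier is one minus twice its error. We write $m=d-k$, use $c,C$ for positive absolute constants, and use $\Phi$ for the standard normal distribution function. Cauchy–Schwarz applied to the likelihood ratio of $\mathcal N(r,1)$ and $\mathcal N(0,1)$ gives
$$\Phi(-r)\ge\tfrac14e^{-r^2},\qquad r\ge0.\tag{2.1}$$

## 3. Results

**Theorem 3.1 (Error Exponent).** *There are absolute constants $c_0,c,C>0$ with the following property. Let $1\le k<d$, let $0<\gamma\le1$, and put*
$$\psi=\min\Big\{\frac{\gamma^2kd}{d-k},\ \gamma\sqrt{kd}\Big\}.$$

1. *If $R$ has i.i.d. $\mathcal N(0,1)$ entries, then for every $\mathcal D$ and every target $h$ with margin $\gamma$,*
$$\mathrm E_R\operatorname{err}(h,R)\le3e^{-\psi/32}.$$
2. *If $\gamma\le c_0$, there are a distribution $\mathcal D$ and targets $h_1,\dots,h_n$, each with margin $\gamma$ under $\mathcal D$, such that every $R\in\mathcal M_{k\times d}$ satisfies*
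$$\frac1n\sum_{j=1}^n\operatorname{err}(h_j,R)\ge c\,e^{-C\psi}.$$
3. *If $\gamma\le c_0$ and $k\le d/2$, part 2 holds even when the infimum defining $\operatorname{err}$ is over all measurable classifiers on $\mathbb R^k$.*

For $k\le d/2$ we have $k\gamma^2\le\psi\le2k\gamma^2$. In that range the exponent of Durrant and Kabán can be improved by at most a constant factor, even if one knows the input distribution and uses the Bayes rule after projecting.

For $k$ close to $d$ their exponent can be improved substantially. At $k=d-1$ their bound is small only when $\gamma\gg1/\sqrt d$, whereas $\gamma\gg1/d$ suffices. Part 2 shows that the improvement stops there, because its prefactor does not decay with $d$.

Our second theorem treats the loss of one dimension with no margin assumption. It has explicit constants and allows noisy labels.

**Theorem 3.2 (Cost of One Dimension).** *Let $d\ge2$ and $k=d-1$.*

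1. *Suppose $\mathcal D$ has a density. Draw $z\sim\mathcal D$ and let $R$ have kernel $\mathbb Rz$. Take any labelled distribution with marginal $\mathcal D$ on which some halfspace through the origin has advantage $a\in(0,1]$. Then the best linear classifier on $Rx$ has expected advantage at least $a^2/2$.*
2. *For every $a\in(0,1/2]$ there are finitely many labelled distributions with a common marginal density, each admitting a halfspace through the origin with advantage $a$, such that the following holds. For every $R\in\mathcal M_{k\times d}$, the best advantage of a linear classifier on $Rx$, averaged over these distributions, is at most $3a^2$.*
3. *There are a distribution with a density and $3(d-1)$ targets such that, for every $R\in\mathcal M_{k\times d}$, the average of $\operatorname{err}(h_j,R)$ is at least $1/14$.*

For separable data with a density, the optimal worst-case cost of removing one dimension therefore lies between $1/14$ and $1/4$ in every dimension.

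## 4. Proofs

We begin with Theorem 3.2, whose construction is the model for the harder one.

### 4.1. Proof of Cost of One Dimension - Theorem 3.2

#### 4.1.1. Proof of part 1.

Let $h$ have advantage $a$ for labels $y\in\{\pm1\}$, and fix $u$ not parallel to $h$. The ratio $r(x)=u^Tx/h^Tx$ has a continuous distribution function $F$, so $U(x)=F(r(x))$ is uniform on $[0,1]$.

The vector $v=r(z)h-u$ is orthogonal to $z$, so $v^Tx$ is a linear function of $Rx$. Almost surely,
$$\operatorname{sign}(v^Tx)=\operatorname{sign}(h^Tx)\operatorname{sign}(U(z)-U(x)).$$
The advantage of $v$ is therefore $A(U(z))$, where
$$A(t)=\mathrm E[y\operatorname{sign}(h^Tx)\operatorname{sign}(t-U(x))].$$
The function $A$ is 2-Lipschitz, with $A(0)=-a$ and $A(1)=a$. Using the better of $v$ and $-v$ gives expected advantage
$$\int_0^1|A(t)|\,dt\ \ge\ 2\int_0^{a/2}(a-2t)\,dt=\frac{a^2}2.\qquad\square$$

#### 4.1.2. Proof of parts 2 and 3.

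Take $n\ge d$ unit vectors $h_1,\dots,h_n$, any $d$ of which are linearly independent, and put $q=(d-1)/n$. Choose a uniformly random set $S$ of $d-1$ indices, and let $p_S$ be a unit vector orthogonal to all $h_l$ with $l\in S$. Let $\mathcal D$ be the law of
$$x=\zeta p_S+\nu g,$$
where $\zeta\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d)$ are independent and $\nu>0$ is small. This law has a density.

Fix a unit vector $v$ and condition on a set $S$ containing $j$. Then $h_j^Tx$ and $v^Tx$ are centred and jointly Gaussian, and their correlation $\rho$ satisfies
$$|\rho|\le\rho_\nu(v,S):=\frac{\nu}{\sqrt{\nu^2+(v^Tp_S)^2}}.$$
The best predictor of $\operatorname{sign}(h_j^Tx)$ from $v^Tx$ has advantage $(2/\pi)\arcsin|\rho|\le\rho_\nu(v,S)$. As $\nu\downarrow0$, this bound decreases to the indicator that $v\in\operatorname{span}\{h_l:l\in S\}$.

We claim that, if $v$ is not parallel to $h_j$,
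$$\Pr\{v\in\operatorname{span}\{h_l:l\in S\}\mid j\in S\}\le q.\tag{4.1}$$
To see this, start with $j$ and add the other indices of $S$ in random order. Suppose that $i\le d-2$ indices have been chosen and their span misses $v$. At most one new index can bring $v$ into the span, since two such indices would place $i+2\le d$ of the targets in a space of dimension $i+1$. So $v$ stays outside with probability at least
$$\prod_{i=1}^{d-2}\Big(1-\frac1{n-i}\Big)=1-\frac{d-2}{n-1}\ge1-q.$$

Now let $z$ be a unit vector in $\ker R$. A linear classifier on $Rx$ for target $j$ is a function of $v_j^Tx$ for some unit $v_j\perp z$. Define
$$M_\nu=\max\ \frac1n\sum_j\mathrm E[\rho_\nu(v_j,S)\mid j\in S],$$
where the maximum is over unit vectors $z,v_1,\dots,v_n$ with every $v_j\perp z$.

At most $qn$ targets are orthogonal to $z$, and (4.1) applies to all the others. The function being maximized therefore decreases pointwise to a limit that is at most $q+(1-q)q$. These functions are continuous on a compact set, so
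$$\lim_{\nu\downarrow0}M_\nu\le2q-q^2.\tag{4.2}$$

For part 2 take $n=\lfloor(d-1)/a\rfloor$, so that $a\le q\le3a/2$. In the $j$-th labelled distribution, if $j\in S$ we use the label $\operatorname{sign}(h_j^Tx)$ with probability $a/q$. In all other cases we use a fair coin. Then $h_j$ has advantage $a$. The average advantage after projection is at most $aM_\nu$, which by (4.2) is at most $3a^2$ for small $\nu$.

For part 3 take $n=3(d-1)$ and noiseless labels. Counting only the errors made when $j\in S$, the average error is at least $q(1-M_\nu)/2$. As $\nu\downarrow0$ this has limit at least $2/27>1/14$. $\square$

### 4.2. Proof of Error Exponent - Theorem 3.1

#### 4.2.1. Proof of part 1.

Let $\|h\|=1$ and let $P$ be the orthogonal projection onto the row space of $R$. We use the classifier $(Ph)^Tx$, which is linear in $Rx$. By rotational invariance (see e.g. Frankl & Maehara, 1990),
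$$Ph=Bh+\sqrt{B(1-B)}\,u.$$
Here $B/(1-B)$ is distributed as a ratio $\chi_k^2/\chi_m^2$ of independent variables, and $u$ is independent of $B$ and uniform on the unit sphere of $h^\perp$.

By symmetry it suffices to consider a unit $x$ with $h^Tx\ge\gamma$. Its label can flip only if $u^Tx\le-\gamma\sqrt{B/(1-B)}$.

For $\lambda\ge6$, Chernoff bounds give $\Pr\{\chi^2_m\ge\lambda m/2\}\le e^{-\lambda m/16}$ and $\Pr\{\chi^2_k\le k/2\}\le e^{-k/16}$. Outside these two events, $B/(1-B)\ge k/(\lambda m)$. The cap bound $\Pr\{u^Tx\le-r\}\le e^{-(d-1)r^2/2}$ (Ball, 1997, Lemma 2.2) then bounds the flipping probability by
$$\exp\Big(-\frac{\gamma^2kd}{4\lambda m}\Big)+e^{-\lambda m/16}+e^{-k/16}.$$
Take $\lambda=\max\{6,\gamma\sqrt{kd}/m\}$. Since $\psi\le2k$, each term is at most $e^{-\psi/32}$. Averaging over $x$ completes the proof. $\square$

#### 4.2.2. Proof of part 2.

**Reductions.** If $k<d/2$, we place the data in a subspace of dimension $2k$ and rename this dimension $d$. We may thus assume $k\ge d/2$. With $\psi$ keeping its original value, we have
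$$\min\{\gamma^2d^2/m,\ \gamma d\}\le4\psi.\tag{4.3}$$

Suppose first that $d<d_0$, where $d_0$ is an absolute constant chosen below. Let the coordinates of $x$ be independent and uniform on $[-10,-1]\cup[1,10]$, and take the coordinate vectors as targets. They have margin $1/(10\sqrt{d_0})$, and we take $c_0$ no larger than this.

Scale a nonzero $u\in\ker R$ so that $u_j=\|u\|_\infty=3$ for some $j$. Consider the box defined by $x_j\in[-2,-1]$ and $x_l\in[4,7]$ for $l\ne j$. This box and its translate by $u$ both lie in the support. Corresponding points have equal images and opposite $j$-th labels. Every classifier therefore has error at least $18^{-d_0}$ on target $j$, which proves parts 2 and 3 in this case. From now on $d\ge d_0$.

**Parameters.** For a large absolute constant $\Lambda_0$, put
$$\Lambda=\max\{\Lambda_0,\ \min\{\gamma^2d^2/m,\gamma d\}\},\qquad m'=\max\{m,\Lambda\}.$$
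Whichever term attains the minimum, we have
$$\gamma^2d^2/m'\le\Lambda.\tag{4.4}$$
By (4.3) it suffices to prove a lower bound of $e^{-C\Lambda}$. Set
$$L=\lceil e^{3\Lambda}\rceil,\qquad n=Ld,\qquad s=\lfloor c_1d/\Lambda\rfloor,\qquad\tau=36\gamma\sqrt d,$$
$$\eta=e^{-\alpha\Lambda},\qquad p=\eta^4,\qquad b^2=640\alpha\Lambda,\qquad\kappa=Lb^2\eta.$$
Note that $e^{-b^2/160}=p$.

The constants are chosen in the following order. First $c_1$ is small and $\Lambda_0$ is large. Next $\alpha$ is large. Finally $c_0$ and $1/d_0$ are small, which makes $\Lambda/d$ as small as we need. In particular $m'\le d$, so (4.4) gives $\tau^2\le36^2\Lambda$. We may therefore assume $s\ge1$ and
$$\tau\le\frac b4,\qquad 3000\sqrt\Lambda\le\frac b4,\qquad5\sqrt{\frac ds}\le\frac b8,\qquad b^2\le\frac d8,\qquad e^{-d/2}\le\kappa\le e^{-\alpha\Lambda/2}.\tag{4.5}$$
In bounds of the form $C\kappa$ below, $C$ does not depend on $\alpha$.

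**The targets.**

**Lemma 4.1.** *There is an $n\times(d-1)$ matrix $A$ such that:*

*(a) $\|A\|\le3\sqrt L$, and $\|y\|/2\le\|A^Ty\|\le2\|y\|$ whenever $y$ has at most $2s$ nonzero entries;*

*(b) the fraction of rows of $A$ in any closed affine halfspace differs from the $\mathcal N(0,I/d)$ measure of that halfspace by at most $e^{-\Lambda}/20$.*

*Proof.* Take i.i.d. $\mathcal N(0,1/d)$ entries. For $i\ge i'$, the singular values of an $i\times i'$ standard Gaussian matrix lie within $\sqrt{i'}+r$ of $\sqrt i$, except with probability $2e^{-r^2/2}$ (Davidson & Szarek, 2001). This gives the bound on $\|A\|$.

For the rest of (a), take $r=\sqrt d/4$ and a union bound over sets of $2s$ rows. There are at most $\exp(2s\log(en/2s))\le e^{d/64}$ such sets when $c_1$ is small.

Affine halfspaces of $\mathbb R^{d-1}$ have VC dimension $d$. The largest deviation in (b) therefore has expectation at most $C\sqrt{d/n}\le Ce^{-3\Lambda/2}$ (Vershynin, 2018, Section 8.3). For large $\Lambda_0$ and $d_0$, all the properties hold together with positive probability. $\square$

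Let $H$ be the $n\times d$ matrix obtained by placing a column with all entries $b/\sqrt d$ in front of $A$. Its rows $h_1,\dots,h_n$ are our targets. They satisfy $\|h_l\|^2\le5$, and $\|H\|\le2b\sqrt L$.

The next lemma shows that no kernel is nearly orthogonal to all the targets. This use of a random overcomplete system goes back to Kashin (1977).

**Lemma 4.2.** *We have $\|Hz\|\ge\|z\|$ for all $z$. For every $m$-dimensional subspace $W$, with orthogonal projection $P_W$, at least a fraction $e^{-\Lambda}/20$ of the indices $j$ satisfy*
$$\|P_Wh_j\|^2\ge\frac{m'}{40d}.\tag{4.6}$$

*Proof.* Let $z=(z_0,z')$ be a unit vector, with its sign chosen so that $z_0\ge0$. For $1\le r\le\sqrt\Lambda$ consider the set
$$\{a:\ bz_0/\sqrt d+a^Tz'\ge r/\sqrt{2d}\}.$$
If $z_0^2\ge1/2$, it contains $\{a^Tz'\ge0\}$. Otherwise it contains $\{a^Tz'\ge r\|z'\|/\sqrt d\}$. In both cases its $\mathcal N(0,I/d)$ measure is at least $\Phi(-r)$.

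Take $r=\sqrt\Lambda$. By (2.1) and Lemma 4.1(b), at least a fraction $e^{-\Lambda}/5$ of the rows satisfy $(h_j^Tz)^2\ge\Lambda/(2d)$. Choosing $z\in W$ proves (4.6) when $m'=\Lambda$.

Now take $r=1$. At least a tenth of the rows satisfy $(h_j^Tz)^2\ge1/(2d)$, so $\|Hz\|^2\ge L/20\ge1$. Let $z$ be uniform on the unit sphere of $W$. By Markov's inequality, a row with $\|P_Wh_j\|^2<m/(40d)$ satisfies $(h_j^Tz)^2\ge1/(2d)$ with probability less than $1/20$. At least a twentieth of the rows must therefore satisfy (4.6) when $m'=m$. $\square$

We want to prescribe all $n$ values $h_l^Tx$ approximately, and a few of them exactly. The following lemma is a form of the interpolation argument of Candès & Tao (2005). Its proof uses the block decomposition of Candès et al. (2006).

**Lemma 4.3.** *For every index set $S$ with $|S|\le s$ and every $w\in\mathbb R^n$, there is $x'\in\mathbb R^{d-1}$ with*
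$$\|x'\|\le2\|w\|,\qquad(Ax')_S=w_S,\qquad\|Ax'-w\|_\infty\le5\|w\|/\sqrt s.$$

*Proof.* Given $y\in\mathbb R^n$, split the indices outside $S$ into blocks $I_0,I_1,\dots$ of size $s$, the last possibly smaller, in decreasing order of $|y_l|$. Then
$$\Sigma:=\sum_{i\ge1}\|y_{I_i}\|\le\|y_{S^c}\|_1/\sqrt s.$$
Lemma 4.1(a) gives $\|y_{S\cup I_0}\|\le2\|A^Ty\|+4\Sigma$. Hence
$$\|y\|\le2\|A^Ty\|+5\|y_{S^c}\|_1/\sqrt s.$$
The right side is the support function of the compact convex set
$$\{Ax'-e:\ \|x'\|\le2,\ e_S=0,\ \|e\|_\infty\le5/\sqrt s\}.$$
This set therefore contains the unit ball, and scaling gives the claim. $\square$

**The distribution.** Let $H^+$ be the pseudoinverse of $H$, so that $\|H^+\|\le1$, and write $w^\perp=w-HH^+w$. For $|S|\le s$ define
$$X_S(w)=H^+w+(0,x'),$$
where $x'$ is the vector of least norm that Lemma 4.3 allows for $S$ and $w^\perp$. Since $x'$ depends on $w$ only through $w^\perp$,
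$$X_S(w+Hu)=X_S(w)+u\qquad\text{for all }u\in\mathbb R^d.\tag{4.7}$$
Also, $HX_S(w)-w=Ax'-w^\perp$ vanishes on $S$, and its other entries are at most $5\|w^\perp\|/\sqrt s$ in absolute value.

Now draw the following independently:

- a vector $g\sim\mathcal N((\sqrt d,0,\dots,0),I_d)$;
- a set $S$ containing each index independently with probability $p$;
- uniform signs $\sigma_1,\dots,\sigma_n$;
- variables $\xi_1,\dots,\xi_n$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

Put $G=Hg$. Each $G_l$ is Gaussian with mean $b$ and variance at most 5. Define
$$w_l=\begin{cases}\tau\sigma_l+\min\{\eta,\tau/2\}\,\xi_l,&l\in S,\\ \max\{G_l,b/2\}+\eta\,\xi_l,&l\notin S,\end{cases}\tag{4.8}$$
and let $x=X_S(w)$ when $|S|\le s$. Our distribution $\mathcal D$ is the law of $x$ conditioned on the event
$$\mathcal G=\{|S|\le s,\ \ \|g\|\le3\sqrt d,\ \ \|w-G\|\le\sqrt d\}.$$

**Lemma 4.4.** *Every target has margin $\gamma$ under $\mathcal D$. On $\mathcal G$ we have $\operatorname{sign}(h_l^Tx)=\sigma_l$ for all $l\in S$. For each $j$, $\Pr\{\mathcal G^c\mid j\in S\}\le C\kappa$.*

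*Proof.* On $\mathcal G$ we have $\|w^\perp\|\le\sqrt d$ and $x=g+H^+(w-G)+(0,x')$, so $\|x\|\le6\sqrt d$.

For $l\in S$, the value $h_l^Tx=w_l$ has sign $\sigma_l$ and magnitude at least $\tau/2$. For $l\notin S$, (4.5) gives $h_l^Tx\ge b/2-\eta-b/8\ge\tau$. As $\|h_l\|\le3$, every margin is at least $\tau/(36\sqrt d)=\gamma$.

Now condition on $j\in S$. Markov's inequality gives $\Pr\{|S|>s\}\le pn/s\le C\kappa$, and Gaussian concentration gives $\Pr\{\|g\|>3\sqrt d\}\le e^{-d/2}$.

Except with probability $2p$ we have $|G_j-b|\le b/2$, and then $(w_j-G_j)^2\le4b^2\le d/2$. For $l\ne j$,
$$\mathrm E(w_l-G_l)^2\le3pb^2+2\eta^2+2\,\mathrm E(b/2-G_l)_+^2\le Cb^2\eta^2,$$
because the last expectation is at most $10e^{-b^2/40}$. By Markov's inequality, these coordinates contribute more than $d/2$ to $\|w-G\|^2$ with probability at most $CLb^2\eta^2\le C\kappa$. $\square$

**Confusing the two labels.** Fix an index $j$. For a set $S\ni j$, write $S'=S\setminus\{j\}$ and let $H_{S'}$ consist of the corresponding rows of $H$. The next lemma is an application of Le Cam's two-point method.

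**Lemma 4.5.** *Fix $S\ni j$ with $|S|\le s$, and a measurable classifier $f:\mathbb R^d\to\{\pm1\}$. Suppose that $u\in\mathbb R^d$ satisfies*
$$f(\cdot+u)=f(\cdot),\qquad h_j^Tu=2\tau,\qquad\|u\|^2\le10^6\Lambda.$$
*Suppose also that $H_{S'}u=0$ or $\tau\ge2\eta$. Then, without conditioning on $\mathcal G$,*
$$\Pr\{f(x)\ne\sigma_j\mid S\}\ge\tfrac14e^{-10^6\Lambda}-\kappa-\|H_{S'}u\|/\eta.$$

*Proof.* Let $P_\pm$ be the law of $w$ given $S$ and $\sigma_j=\pm1$. Let $Q$ be the law of $w+Hu$ when $w\sim P_-$. By (4.7), the output $f(X_S(w))$ has the same law under $Q$ as under $P_-$. Hence
$$\Pr\{f(x)\ne\sigma_j\mid S\}\ge\tfrac12\big(1-\mathrm{TV}(Q,P_+)\big),\tag{4.9}$$
where $\mathrm{TV}$ denotes total variation distance.

Let $\tilde Q$ be the law of (4.8) with $\sigma_j=+1$ and with $g+u$ in place of $g$. Comparing the two Gaussian laws and using (2.1),
$$\mathrm{TV}(\tilde Q,P_+)\le1-2\Phi(-\|u\|/2)\le1-\tfrac12e^{-10^6\Lambda}.\tag{4.10}$$

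Construct samples from $Q$ and $\tilde Q$ using the same $g$, $\xi$ and $\sigma_{S'}$. Their difference $\Delta$ does not depend on $\xi$. It has $\Delta_j=0$ and $\Delta_l=h_l^Tu$ for $l\in S'$, while for $l\notin S$
$$\Delta_l=\max\{G_l,b/2\}+h_l^Tu-\max\{G_l+h_l^Tu,\ b/2\}.$$
For $l\notin S$ we have $|\Delta_l|\le|h_l^Tu|\le b/4$ by (4.5). Moreover $\Delta_l=0$ unless $G_l<3b/4$, which has probability at most $e^{-b^2/160}=p$. Therefore
$$\mathrm E\|\Delta\|\le\|H_{S'}u\|+\sqrt p\,\|Hu\|,\qquad\text{and}\qquad\sqrt p\,\|Hu\|\le\eta\kappa.\tag{4.11}$$

The square root of the density of $\xi_l$ has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products, so shifting the vector $\xi$ by $t\in\mathbb R^n$ changes its law by at most $2\|t\|$ in total variation. By our last hypothesis, $\xi_l$ has coefficient $\eta$ in (4.8) wherever $\Delta_l\ne0$. Thus $\mathrm{TV}(Q,\tilde Q)\le2\,\mathrm E\|\Delta\|/\eta$. Combining this with (4.9)–(4.11) proves the lemma. $\square$

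**Conclusion.** Fix $R$, an $m$-dimensional subspace $W\subseteq\ker R$, and an index $j$ satisfying (4.6). A linear classifier on $Rx$ has the form $f(x)=\operatorname{sign}(v^Tx+\beta)$ with $v\perp W$. Let $\Pi=\operatorname{span}\{h_j,v\}$. Call a set $S\ni j$ *regular* if
$$|S|\le s\qquad\text{and}\qquad\sum_{l\in S'}\|P_\Pi h_l\|^2\le\tfrac1{16}.$$
Given $j\in S$, this sum has expectation at most $2p\|H\|^2$. So $S$ is regular with conditional probability at least $1-C\kappa$.

Let $S$ be regular and let $P'$ be the orthogonal projection onto $\ker H_{S'}$. By Lemma 4.1(a), $\|H_{S'}^Ty\|\ge\|y\|/2$ for all $y$. Every $q\in\Pi$ therefore satisfies
$$\|q-P'q\|\le2\|H_{S'}q\|\le\|q\|/2.$$

Choose the scalar $t$ to minimize the norm of $r=P'(h_j-tv)$. Then $v^Tr=0$ and $h_j^Tr=\|r\|^2$. Since $v\perp W$,
$$\|r\|\ge\tfrac12\|h_j-tv\|\ge\tfrac12\|P_Wh_j\|.$$
The vector $u=2\tau r/\|r\|^2$ thus has $v^Tu=0$, $h_j^Tu=2\tau$ and $H_{S'}u=0$. By (4.6) and (4.4),
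$$\|u\|^2\le\frac{16\tau^2}{\|P_Wh_j\|^2}\le16\cdot36^2\cdot40\cdot\frac{\gamma^2d^2}{m'}\le10^6\Lambda.\tag{4.12}$$

Apply Lemma 4.5 to each regular $S$, and then apply Lemma 4.4. For large $\alpha$ this gives
$$\Pr\{\mathcal G,\ f(x)\ne\operatorname{sign}(h_j^Tx)\mid j\in S\}\ge\tfrac14e^{-10^6\Lambda}-C\kappa\ge\tfrac18e^{-10^6\Lambda}.\tag{4.13}$$
The event $j\in S$ has probability $p$, and conditioning on $\mathcal G$ can only increase the probability of a subevent of $\mathcal G$. Hence $\operatorname{err}(h_j,R)\ge pe^{-10^6\Lambda}/8$. By Lemma 4.2,
$$\frac1n\sum_j\operatorname{err}(h_j,R)\ge\frac1{160}\,e^{-(10^6+4\alpha+1)\Lambda}.\qquad\square$$

#### 4.2.3. Proof of part 3.

After the reductions we have $k=m=d/2$ and $d\ge d_0$. If $\gamma<1/\sqrt d$, we raise it to $1/\sqrt d$. This leaves $\Lambda=\Lambda_0$ unchanged and only strengthens the margin condition. Now $\tau\ge36\ge2\eta$.

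Use the same distribution and targets. For $j$ satisfying (4.6), take
$$u=2\tau P_Wh_j/\|P_Wh_j\|^2.$$
This vector lies in $\ker R$, so every classifier that is a function of $Rx$ is invariant under it. Also $h_j^Tu=2\tau$, and (4.12) holds.

Since $u$ does not depend on $S$, we have $\mathrm E[\|H_{S'}u\|\mid j\in S]\le\sqrt p\,\|Hu\|\le\eta\kappa$. Averaging Lemma 4.5 over $S$ and applying Lemma 4.4 again gives (4.13). The conclusion follows as before. $\square$

## 5. Geometric Interpretation of the Exponent

For standard Gaussian inputs, two halfspaces at angle $\theta$ disagree with probability $\theta/\pi$. Removing a random direction tilts the target by about $1/\sqrt d$, and so costs little.

Our examples make such a small tilt expensive. In Section 4.1.2 each data point lies near the intersection of $d-1$ decision hyperplanes. With $3(d-1)$ targets, a third of the data is close to each hyperplane. Yet the row space of $R$ can contain at most a third of the targets, so the rest must tilt.

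The two terms in $\psi$ can be read in the same way. Take $k\ge d/2$. A typical target tilts by about $\sqrt{m/d}$, and the price of moving a point across its margin is then an exponent of order $\gamma^2d^2/m$. A rarer target tilts by about $\sqrt{m'/d}$, where $m'\gg m$. Such targets cost an exponent of order $m'$, but they reduce the price of crossing the margin to $\gamma^2d^2/m'$. The two costs balance at $m'=\gamma d$, which gives the second term of $\psi$. Lemma 4.2 ensures that no choice of kernel avoids these rare targets.

## 6. Two Corollaries

### 6.1. The Margin Needed for a Given Error

**Corollary 6.1.** *Let $1\le k<d$, let $\epsilon>0$ be below a small absolute constant, and put*
$$\gamma_\epsilon=\sqrt{\Big(\frac1k-\frac1d\Big)\log\frac1\epsilon}+\frac{\log(1/\epsilon)}{\sqrt{kd}}.$$
*If $\gamma\ge C\gamma_\epsilon$, Gaussian projection achieves $\mathrm E\operatorname{err}(h,R)\le\epsilon$ on all problems with margin $\gamma$. If $\gamma\le\min\{c_0,c\gamma_\epsilon\}$, no unsupervised linear method does.*

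*Proof.* We have $\psi\ge\ell$ exactly when $\gamma$ is at least both $\sqrt{\ell(1/k-1/d)}$ and $\ell/\sqrt{kd}$. Apply Theorem 3.1 with $\ell$ a large, respectively small, multiple of $\log(1/\epsilon)$. $\square$

### 6.2. The Number of Dimensions That Can Be Removed

**Corollary 6.2.** *Fix $\epsilon>0$ below a small absolute constant, and let $\gamma\le\min\{c_0,1/\sqrt d\}$. An unsupervised linear method with $\mathrm E\operatorname{err}(h,R)\le\epsilon$ on all problems with margin $\gamma$ removes at most $\gamma^2d^2$ dimensions. Gaussian projection meets this guarantee while removing $\lfloor c_\epsilon\gamma^2d^2\rfloor$ dimensions, where $c_\epsilon>0$ depends only on $\epsilon$.*

*Proof.* If $m\ge1$, part 2 of Theorem 3.1 forces $\psi\ge1$, and so $m\le\gamma^2kd$. Conversely, suppose $1\le m\le c_\epsilon\gamma^2d^2$ with $c_\epsilon\le1/2$. Then $k\ge d/2$ and $\psi\ge(2c_\epsilon)^{-1/2}$, so part 1 applies for small $c_\epsilon$. $\square$

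## 7. Summary and Discussion

We determined the order of the worst-case error exponent for linear classification after unsupervised linear dimensionality reduction, for every $k<d$ and all margins below an absolute constant. Gaussian projection attains it. In the worst case, knowing the input distribution does not remove the need for the margin in the bounds of Durrant & Kabán (2013). The classes in our main example are unbalanced, but mixing $\mathcal D$ with its reflection through the origin balances them and loses at most a factor of two.

The constants in our two exponents are far apart, so unlabelled data may still give a constant-factor improvement in the exponent. They can also help greatly on particular distributions. Our lower bounds concern linear maps only, and for $k>d/2$ we have proved them only for linear classifiers. We do not know the analogue of the quadratic law in Theorem 3.2 when two or more dimensions are removed.
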